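# A Cube-Root Law for Detecting Spatio-Temporal Signals without Matrix Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio for a correlated Gaussian signal in noise requires a matrix inverse, whereas the score statistic requires one product with the signal covariance. We determine what is lost at every computational budget in between. Let the false alarm probability be $e^{-L}$. With $k$ covariance–vector products, the Kullback–Leibler information needed to guarantee detection, over all dimensions and covariances, is of exact order $L+L^2/k^3$. The first-order performance of the likelihood ratio test is attainable for all covariances if and only if $k/L^{1/3}\to\infty$. The score statistic can need the square of the information that suffices for the likelihood ratio. The lower bounds hold for all adaptive randomized procedures and rest on no complexity assumption. The upper bounds are attained by a statistic that does not use the signal strength and has an exact chi-square null distribution. We also give an online version with a guaranteed average run length.

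## 1 Introduction

A sensor network often has to decide whether a faint signal, correlated in space and time, has appeared on top of the noise. For Gaussian signals the likelihood ratio test is most powerful. It needs the inverse and the determinant of a matrix whose order is the number of sensors times the number of samples, and this matrix changes with every candidate change-point, correlation parameter and signal strength. For this reason Chen, Kim and Xie [5], extending [21], proposed the score statistic $\mathsf S^3\mathsf T$, which multiplies the data once by the signal covariance. They approximated its false alarm rate and studied its power by simulation. This leaves a basic question. How much power must be given up to avoid the inverse, and how much computation buys it back?

Earlier answers concern particular detectors. Quadratic detectors, including banded ones of reduced complexity, are studied in [2, 15, 20], and conjugate gradient matched filters for a known deterministic signal in [9]. Lower bounds on the number of matrix–vector products are known for eigenvectors, linear systems and sampling [4, 6, 7, 17, 18]. They do not limit the power of a test, since a test need not solve any of these problems. We know of no earlier bound on the power of all tests for this problem with a given budget.

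We answer the question with matching bounds. At false alarm probability $\alpha=e^{-L}$, the likelihood ratio test needs information of order $L$. The best test that uses $k$ products needs, in the worst case, information of order
$$L+L^2/k^3 .$$
Thus the cost of efficient detection is set by the false alarm rate alone. About $\log^{1/3}(1/\alpha)$ products are necessary and sufficient, however large the dimension, the condition number or the signal strength. The test that attains the bound also needs no calibration, because its threshold is a chi-square quantile.

The test combines known devices: splitting a Gaussian observation by adding noise [12, 14, 16], a discrete form of the estimator–correlator [10], and the polynomials of Axelsson and Lindskog [1]. Spielman and Woo [19] used these polynomials to bound conjugate gradient iterations by the cube root of a trace, and a cube root also arises in low-rank approximation [3].

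The lower bound is the harder part. It uses moment matching [13], fast decreasing polynomials [8], and the invariance arguments of [4, 6, 18]. The usual reductions to Krylov methods [6, 17] work in dimension at least of order $k^2$. Here every large eigenvalue supplies evidence of the signal, so only about $k$ of the largest size can be afforded. The main new tool, Lemma 8, works in dimension proportional to $k$.

Section 2 sets up the problem and states the main theorem. Sections 3 and 4 give the offline and online procedures. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

We use the model of [5] with a centered signal. Samples in $\mathbb R^p$ consist of independent $\mathcal N(0,\Sigma)$ noise, with $\Sigma$ known. After a change, an independent Gaussian signal is added. Its first $\tau$ values have joint covariance $\gamma V_\tau(\theta)$, where $\gamma$ is the strength and $\theta$ describes the correlation. Stack and whiten these $\tau$ samples to obtain $y\in\mathbb R^n$, with $n=p\tau$. The hypotheses are
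$$\mathsf H_0:\ y\sim\mathcal N(0,I),\qquad \mathsf H_1:\ y\sim\mathcal N(0,I+K),$$
where $K=\gamma\,\Sigma_\tau^{-1/2}V_\tau(\theta)\Sigma_\tau^{-1/2}$ and $\Sigma_\tau=I_\tau\otimes\Sigma$. We allow any positive semidefinite $K$. The log-likelihood ratio and the Kullback–Leibler information are
$$\ell_K(y)=\tfrac12y^\top K(I+K)^{-1}y-\tfrac12\log\det(I+K),\qquad D(K)=\tfrac12\operatorname{tr}K-\tfrac12\log\det(I+K).$$
Let $\pi^*(K,L)$ be the power of the likelihood ratio test of level $e^{-L}$.

A **$k$-product test** sees $y$, chooses at most $k$ vectors $v$, receives $Kv$ for each, and decides whether to raise an alarm. The choices may be adaptive and randomized. All other computation is free, subject only to measurability. The test is specified for every $n$. It has level $\alpha$ if its false alarm probability is at most $\alpha$ for every $K$.

Let $D^*_\beta(k,L)$ be the infimum of the numbers $D$ for which some $k$-product test of level $e^{-L}$ has power at least $1-\beta$ whenever $D(K)\ge D$. Call a family of tests of levels $e^{-L}$ **fully efficient** if there are $\varepsilon_L\to0$ such that, for all $n$ and $K$, the power is at least
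$$\pi^*\big(K,(1+\varepsilon_L)L\big)-\varepsilon_L .$$

**Theorem 1 (Cube-root law).**

(a) *For each $\beta\in(0,1)$ there are positive constants $c_\beta,C_\beta,L_\beta$ such that, for all $k\ge1$ and $L\ge L_\beta$,*
$$c_\beta\Big(L+\frac{L^2}{k^3}\Big)\le D^*_\beta(k,L)\le C_\beta\Big(L+\frac{L^2}{k^3}\Big).$$

(b) *A fully efficient family of $k(L)$-product tests exists if and only if $k(L)/L^{1/3}\to\infty$ as $L\to\infty$.*

Below, $c$ and $C$ are positive absolute constants that may change from line to line. A subscript $\beta$ or $\varepsilon$ indicates dependence on that parameter.

## 3 The Split Krylov Statistic for Offline Detection

### 3.1 Construction

Fix integers $J\ge2$ and $d\ge1$, and put $k=(J-1)d$. We may assume $n\ge d$, after appending coordinates of pure noise if necessary. Draw independent $z_1,\dots,z_J\sim\mathcal N(0,I_n)$, with average $\bar z$, and split the data into
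$$\xi_j=y/\sqrt J+z_j-\bar z,\qquad j=1,\dots,J.$$
Let $u_j=(\xi_1+\dots+\xi_j)/\sqrt j$, and let $\Pi_j$ be the orthogonal projection onto
$$\operatorname{span}\{Ku_j,K^2u_j,\dots,K^du_j\}.$$
If this space has dimension less than $d$, enlarge it to dimension $d$ by a fixed rule. The *split Krylov statistic* is
$$T=\sum_{j=1}^{J-1}\|\Pi_j\xi_{j+1}\|^2. \tag{1}$$

Each term predicts the direction of the signal from the earlier pieces and measures the energy of the next piece there. Computing $T$ takes $k$ products and $O(nkd)$ other operations. Rescaling $K$ does not change $T$, so $\gamma$ need not be known.

For $J=2$ and $d=1$,
$$T=\frac{(y^\top Ky-z^\top Kz)^2}{2\|K(y+z)\|^2},\qquad z\sim\mathcal N(0,I),$$
which is a self-normalized version of the score statistic.

### 3.2 Control of false alarms

**Theorem 2 (Exact significance level).** *Under $\mathsf H_0$, $T\sim\chi^2_k$ for every $n$ and $K$.*

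*Proof.* A covariance computation shows that $\xi_1,\dots,\xi_J$ are independent $\mathcal N(0,I)$ vectors. The projection $\Pi_j$ has rank $d$ and depends only on $\xi_1,\dots,\xi_j$. Given these vectors, the $j$th term of (1) is therefore $\chi^2_d$. ∎

The test raises an alarm when $T\ge b$, where $\mathbb P(\chi^2_k\ge b)=e^{-L}$.

### 3.3 Power

**Theorem 3 (Power of the split Krylov test).**

(a) *For each $\beta\in(0,1)$ there is $C_\beta$ with the following property. For all $J$ and $d$ with $(J-1)d\le L$, the power is at least $1-\beta$ whenever $D(K)\ge C_\beta(L+L^2/d^3)$.*

(b) *For each $\varepsilon\in(0,1)$ there are $J$, $R$ and $L_0$ such that, for $L\ge L_0$ and $d=\lceil RL^{1/3}\rceil$,*
$$\mathbb P_1(T\ge b)\ge\pi^*\big(K,(1+\varepsilon)L\big)-\varepsilon\qquad\text{for every } n \text{ and } K.$$

The comparison in (b) holds for each covariance separately, against a test that knows $\gamma$ and has unlimited computation. The proof is in Appendix A.

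## 4 Online Change-Point Detection

Fix a window length $\omega$, a finite parameter set $\Theta$ and a target average run length $\mathcal A\ge1$. Let $T_t(\theta)$ be the statistic (1) computed from the $\omega$ samples ending at time $t$, with fresh auxiliary noise. Take $L=\log(2\mathcal A|\Theta|)$ and define
$$\mathcal T=\inf\{t\ge\omega:\ \max_{\theta\in\Theta}T_t(\theta)\ge b\}.$$
Let $\mathbb P^{\nu}$ be the law when a signal with parameters $(\gamma,\theta)$ starts at time $\nu+1$. For a stopping time $\mathcal S$, the worst-case probability of detection within one window is
$$Q(\mathcal S)=\inf_\nu\mathbb P^\nu(\mathcal S\le\nu+\omega\mid\mathcal S>\nu),$$
where the infimum is over those $\nu$ for which the condition has positive probability.

**Theorem 4 (Average run length and online efficiency).** *We always have $\mathbb E_0\mathcal T\ge\mathcal A$. If $J$, $d$ and $L$ are as in Theorem 3(b), then for all $\gamma>0$ and $\theta\in\Theta$,*
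$$Q(\mathcal T)\ge Q(\mathcal S)-\varepsilon$$
*for every stopping time $\mathcal S$ with $\mathbb E_0\mathcal S\ge\omega(2\mathcal A|\Theta|)^{1+\varepsilon}$.*

*Proof.* Theorem 2 and a union bound give $\mathbb P_0(\mathcal T\le m)\le m/(2\mathcal A)$. Hence $\mathbb E_0\mathcal T\ge\sum_{m\ge0}(1-m/(2\mathcal A))_+\ge\mathcal A$.

The window ending at $\nu+\omega$ is independent of the event $\{\mathcal T>\nu\}$, so $Q(\mathcal T)\ge\mathbb P_1(T\ge b)$.

For $\mathcal S$ we follow Lai [11]. Some multiple $\nu$ of $\omega$ satisfies
$$\mathbb P_0(\mathcal S\le\nu+\omega\mid\mathcal S>\nu)\le e^{-(1+\varepsilon)L},$$
since otherwise a geometric series gives $\mathbb E_0\mathcal S<\omega e^{(1+\varepsilon)L}$. Given $\mathcal S>\nu$, the past has the same law under both hypotheses and is independent of the next window. Stopping in that window is therefore a randomized test of level $e^{-(1+\varepsilon)L}$. Thus $Q(\mathcal S)\le\pi^*(K,(1+\varepsilon)L)$, and Theorem 3(b) applies. ∎

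## 5 Power Study: Lower Bounds

In [5] the threshold is calibrated in advance from the covariance. To cover such procedures, we define a **$k$-moment test** to be any randomized function of the whole matrix $K$ and of the numbers $y^\top K^iy$, $0\le i\le2k$. At the true $(\tau,\theta)$, both $\mathsf S^3\mathsf T$ and the quadratic score statistic of [5] give 1-moment tests, whatever their thresholds. So does the energy detector.

**Theorem 5 (Limits on power).** *The following hold for every $k$-product test and every $k$-moment test of level $e^{-L}$.*

(a) *For each $\beta\in(0,1)$ there are $c_\beta>0$ and $L_\beta$ such that, if $L\ge L_\beta$, the power is at most $\beta$ at some $K$ with $D(K)\ge c_\beta(L+L^2/k^3)$.*

(b) *Fix $R\ge1$ and put $\varepsilon=\exp(-CR^{3/2})$. If $k\le RL^{1/3}$ and $L\to\infty$, the power is $o(1)$ at some $K$ with $\pi^*(K,(1+\varepsilon)L)=1-o(1)$.*

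In particular, the score statistic can miss a signal carrying information of order $L^2$, even when its threshold is exact.

The hard covariances carry their information in many small eigenvalues. A test sees only polynomials in $K$ of degree at most $2k$. A few large eigenvalues, at scales from $h^2$ to $h^2k^2$, stop these polynomials from resolving the spectrum below $h^2$. The large eigenvalues supply evidence of order $h^2k^3$, and they reduce the usable part of the information $D$ to order $D/h^2$. Balancing the two terms gives $L\asymp\sqrt{k^3D}$. The main difficulty is to show that queries in random or adaptively chosen directions do not help. The proof is in Appendices B and C.

*Proof of Theorem 1.* For the upper bound in (a), use Theorem 3(a) with $J=2$ and $d=\min(k,\lfloor L\rfloor)$. For the lower bound, use Theorem 5(a) with $(1-\beta)/2$ in place of $\beta$.

If $k/L^{1/3}\to\infty$, apply Theorem 3(b) with $\varepsilon$ tending to zero slowly enough. If $k/L^{1/3}$ stays bounded along a sequence, Theorem 5(b) rules out full efficiency. ∎

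## 6 Conclusions

Replacing the likelihood ratio by the score can square the information needed for detection. About $\log^{1/3}(1/\alpha)$ products remove this loss, with exact false alarm control, and no procedure can do so with a smaller order.

The lower bounds are worst-case statements about one decision. They do not exclude faster methods for special covariances, or the reuse of computations across many decisions with the same $K$. We have not determined the best constants, or the best dependence on $\varepsilon$ in Theorem 3(b).

## References

1. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
2. C. R. Baker. Optimum quadratic detection of a random vector in Gaussian noise. *IEEE Trans. Commun. Technol.* 14, 1966.
3. A. Bakshi, K. L. Clarkson and D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. *STOC*, 2022.
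4. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.
5. J. Chen, S.-H. Kim and Y. Xie. $\mathsf S^3\mathsf T$: An efficient score statistic for spatio-temporal surveillance. arXiv:1706.05331.
6. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
7. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
8. K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constr. Approx.* 6, 1990.
9. C. Jiang, H. Li and M. Rangaswamy. On the conjugate gradient matched filter. *IEEE Trans. Signal Process.* 60, 2012.
10. T. Kailath. A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inform. Theory* 15, 1969.
11. T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 1998.
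12. J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.
13. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
14. A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten. Data thinning for convolution-closed distributions. arXiv:2301.07276.
15. H. V. Poor and C. Chang. A reduced-complexity quadratic structure for the detection of stochastic signals. *J. Acoust. Soc. Amer.* 78, 1985.
16. D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. arXiv:2102.02159.
17. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
18. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
19. D. A. Spielman and J. O. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.
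20. Y. Sung, L. Tong and H. V. Poor. Optimal and suboptimal detection of Gaussian signals in noise: asymptotic relative efficiency. arXiv:cs/0507018.
21. Y. Xie and D. Siegmund. Spectrum opportunity detection with weak and correlated signals. *Asilomar Conference*, 2012.

## Appendix A: Proof of Theorem 3

For $B\succeq0$ define
$$\Delta(B)=\operatorname{tr}B^2(I+B)^{-1},\qquad\psi_B(t)=\operatorname{tr}\,tB^2(I+tB)^{-1},$$
so that $\Delta(tB)=t\psi_B(t)$. The function $\psi_B$ is nondecreasing and concave, and $\psi_B(0)=0$. With $D=D(K)$ we have $\int_0^1\psi_K=2D$. Hence
$$\psi_B(t)\ge t\Delta(B)\quad(0\le t\le1),\qquad 2D\le\Delta(K)\le4D. \tag{2}$$

The following lemma adapts the argument of [1, 19].

**Lemma 6.** *Let $0<\delta\le1$ and $\Delta(B)\le\delta^2d^3/12$. There is a polynomial $f$ of degree at most $d$, with $f(0)=0$, such that at every eigenvalue $\lambda$ of $B$,*
$$\Big|f(\lambda)-\frac{\lambda}{1+\lambda}\Big|\le\frac{\delta\lambda}{1+\lambda}.$$

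*Proof.* Put $a=\delta d^2/2$. An eigenvalue above $a$ contributes more than $a^2/(1+a)\ge\delta^2d^2/6$ to $\Delta(B)$, so there are at most $\lfloor d/2\rfloor$ such eigenvalues. Let $\mathsf C$ be the Chebyshev polynomial of degree $\lceil d/2\rceil$, and put
$$q(x)=\frac{\mathsf C(1-2x/a)}{\mathsf C(1+2/a)}\prod_{\lambda>a}\frac{\lambda-x}{\lambda+1}.$$
Then $q(-1)=1$. Since $\mathsf C(1+2/a)\ge2\lceil d/2\rceil^2/a\ge1/\delta$, we have $|q|\le\delta$ on the spectrum. Take $f(x)=x(1-q(x))/(1+x)$. ∎

**Step 1: Conditional means.** Under $\mathsf H_1$, the $\xi_j$ equal $x/\sqrt J$ plus independent standard normal vectors, where $x\sim\mathcal N(0,K)$ is the signal. Put $B_j=(j/J)K$, so that $u_j\sim\mathcal N(0,I+B_j)$. Given $\xi_1,\dots,\xi_j$, the vector $\xi_{j+1}$ has mean
$$\mu_j=j^{-1/2}B_j(I+B_j)^{-1}u_j$$
and covariance $I+j^{-1}B_j(I+B_j)^{-1}\preceq2I$.

Let $S=\sum_{j<J}\|\Pi_j\mu_j\|^2$ and $Z=\sum_{j<J}\|\Pi_j(\xi_{j+1}-\mu_j)\|^2$. The triangle inequality and Gaussian concentration give
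$$\sqrt T\ge\sqrt S-\sqrt Z,\qquad\mathbb E_1Z\le2k,\qquad\sqrt b\le\sqrt k+\sqrt{2L}. \tag{3}$$

**Step 2: Part (a).** Fix $j$ with $J/2\le j<J$, and write $B=B_j$. By (2), $\Delta(B)\ge D/2$. Let $s\in(0,1]$ be the largest number with $\Delta(sB)\le d^3/48$. Apply Lemma 6 to $sB$ with $\delta=1/2$. The vector $v=f(sB)u_j$ lies in the range of $\Pi_j$.

In an eigenbasis of $B$, write the coordinates of $u_j$ as $\sqrt{1+\lambda_i}\,g_i$, where the $g_i$ are standard normal, and put
$$Y_j=\sum_i\frac{s\lambda_i^2}{1+s\lambda_i}\,g_i^2 .$$
Then $\langle v,\sqrt j\mu_j\rangle\ge Y_j/2$. Also $\|v\|^2\le9Y_j/4$, because $s(1+\lambda)\le1+s\lambda$. Therefore $\|\Pi_j\mu_j\|^2\ge Y_j/(9j)$.

The mean of $Y_j$ is $\psi_B(s)$. If $s=1$, this is at least $D/2$. If $s<1$, then (2) gives
$$\psi_B(s)^2\ge\Delta(sB)\Delta(B)\ge d^3D/96 .$$
Summing over $J/2\le j<J$, we find that $S\ge Y$ for a nonnegative quadratic form $Y$ in centered Gaussian variables with
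$$\mathbb E_1Y\ge\tfrac1{180}\min\big(D,\sqrt{d^3D}\big).$$

Every such form satisfies $\mathbb Ee^{-tY}\le(1+2t\,\mathbb EY)^{-1/2}$. Taking $t=1/(2a\,\mathbb EY)$ gives $\mathbb P(Y\le a\,\mathbb EY)\le\sqrt{ea}$. Under the hypothesis of (a), with $C_\beta\ge1$, we have $\mathbb E_1Y\ge\sqrt{C_\beta}\,L/180$. Since $k\le L$, part (a) follows from (3) and Markov's inequality for $Z$ when $C_\beta$ is large. The constant does not depend on $J$.

**Step 3: Comparison with the likelihood ratio.** Put $W=\sum_{j<J}\|\mu_j\|^2$. We claim that
$$\mathbb E_1|W-2\ell_K|\le C\big(D/J+\sqrt{JD}\big). \tag{4}$$
The mean $\mathbb E_1W=J^{-1}\sum_{j<J}\psi_K(j/J)$ is a lower Riemann sum for $2D=2\mathbb E_1\ell_K$. Its error is at most $4D/J$.

For the variance, note that the eigendirections of $K$ contribute independently. Consider one, with eigenvalue $\lambda$, and write $x$ and $y$ for the corresponding coordinates. Up to a constant, its contribution to $W-2\ell_K$ is
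$$J^{-1}\sum_{j=1}^{J-1}\hat x_j^2-\tilde y^2,\qquad \hat x_j=\mathbb E_1[x\mid\xi_1,\dots,\xi_j],\qquad\tilde y=\sqrt{\tfrac{\lambda}{1+\lambda}}\,y .$$
The variables $x,\hat x_j,\tilde y$ have variance at most $\lambda$. The differences $x-\hat x_j$ and $x-\tilde y$ have variance at most $J\lambda/(1+\lambda)$. Centered jointly Gaussian variables satisfy
$$\|U^2-V^2\|_{L^2}\le\sqrt3\,\|U-V\|_{L^2}\|U+V\|_{L^2}.$$
Comparing each square with $x^2$, we bound the second moment of the contribution by $C\{J\lambda^2/(1+\lambda)+\lambda^2/J^2\}$.

Since $\|K\|\le1+\Delta(K)$, we have $\operatorname{tr}K^2\le(2+\Delta(K))\Delta(K)$. The total variance is thus at most $C(JD+D^2/J^2)$, which proves (4).

**Step 4: Part (b).** Take $R\ge1$. For large $L$ we have $k\le L$, so part (a) with $\beta=\varepsilon$ lets us assume $D\le2C_\varepsilon L$. Choose $R$ so large that $\delta^2=96C_\varepsilon/R^3\le1$. Lemma 6 then applies to every $B_j$, and it gives $(1-\delta^2)W\le S\le W$.

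By (4), we can choose $J$ and $R$, and then $L_0$, so that $\mathbb E_1|S-2\ell_K|\le\varepsilon^2L/8$. Outside an event of probability at most $\varepsilon/2$, we then have $S\ge2\ell_K-\varepsilon L/2$ and $Z\le8k/\varepsilon$. As $k=o(L)$, (3) shows that there $\ell_K\ge(1+\varepsilon/2)L$ implies $T\ge b$. Finally, a change of measure gives
$$\pi^*\big(K,(1+\varepsilon)L\big)\le\mathbb P_1\big(\ell_K\ge(1+\varepsilon/2)L\big)+e^{-\varepsilon L/2}.$$
This proves (b) for $L_0$ large enough. ∎

## Appendix B: What Adaptive Products Can Reveal

Let $\mathbb R[\lambda]^g$ be the space of vectors of polynomials $P=(P_0,\dots,P_{g-1})$. A *form* is a symmetric bilinear map $\Gamma$ on this space with $\Gamma(\lambda P,Q)=\Gamma(P,\lambda Q)$. We use two kinds. A symmetric matrix $A$ and vectors $z=(z_0,\dots,z_{g-1})$ define
$$\Gamma_{A,z}(P,Q)=\langle P(A)z,Q(A)z\rangle,\qquad P(A)z=\sum_aP_a(A)z_a .$$
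These forms add under direct sums. A finitely supported signed measure $\rho$, with total variation $|\rho|$, defines
$$\Phi_\rho(P,Q)=\int P_0Q_0\,d\rho .$$

An *$s$-step exploration* of a form starts from $\mathcal V_0=\{0\}$ and the space $\mathcal U_0$ of constant vectors. Having seen the form on $\mathcal U_t$, it chooses $P\in\mathcal U_t$, possibly at random, and sets
$$\mathcal V_{t+1}=\mathcal V_t+\mathbb RP,\qquad\mathcal U_{t+1}=\mathcal U_0\oplus\lambda\mathcal V_{t+1}.$$
After seeing the form on $\mathcal U_s$, it decides whether to raise an alarm. Elements of $\mathcal U_s$ have degree at most $s$. A choice $P\in\mathcal V_t$ reveals nothing, so we may assume $P\notin\mathcal V_t$. Then $\dim\mathcal V_t=t$ and $\dim\mathcal U_t=g+t$.

The first lemma is a version of the simulation argument of [6] that preserves the number of products.

**Lemma 7.** *For each $k$-product test in dimension $n>2k+1$ there is a $k$-step exploration with the following property. Let $O$ be a Haar orthogonal matrix, and let $z_1,\dots,z_k$ be independent $\mathcal N(0,I_n)$ vectors. For all $K$ and $y$, the test on $(OKO^\top,Oy)$ and the exploration on $\Gamma_{K,(y,z_1,\dots,z_k)}$ have the same alarm probability.*

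*Proof.* We run the test and generate $O$ only as it is needed. Write $z=(y,z_1,\dots,z_k)$. Let $S$ be the span of $Oy$ and of the queries and answers so far. For $v\in S$, the exploration keeps a representation $O^\top v=P(K)z$ with $P$ in the explored space. Given the history, $O^\top$ is a uniformly distributed isometry from $S^\perp$ onto $(O^\top S)^\perp$.

At the start, $Oy$ is uniform on the sphere of radius $\|y\|$, and this radius is known from the form.

Suppose that the $t$th query $v$ has a nonzero component in $S^\perp$. The image of this component has a uniform direction in $(O^\top S)^\perp$. We generate the direction by projecting $z_t$, which has not been used before. The coefficients of the projection are known from the form.

In either case we now have $O^\top v=P(K)z$. Add $v$ to $S$ and take one step with $P$. This reveals the inner products of $KO^\top v$ with itself and with $O^\top S$. They determine the component of the answer in $S$ and the length of the remainder. The direction of the remainder is uniform in $S^\perp$, and we generate it by internal randomization.

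On forms for which this recipe is undefined, raise no alarm. ∎

A *GOE matrix* of order $m$ is symmetric, with independent $\mathcal N(0,1/m)$ entries above the diagonal and $\mathcal N(0,2/m)$ entries on it. We use the standard bounds $\mathbb P(\|A\|>3)\le Ce^{-cm}$, $\mathbb E\operatorname{tr}A^4\le Cm$ and $\operatorname{Var}\operatorname{tr}A^2\le C$.

**Lemma 8 (A GOE block hides small perturbations).** *Let $A$ be a GOE matrix of order $m$, and let $z_0,\dots,z_{g-1}$ be $\mathcal N(0,I_m)$ vectors, all independent. Let $\rho$ be supported in $[-1,1]$, and let $g+s+2\le q\le m/2$. The alarm probabilities of any $s$-step exploration on $\Gamma_{A,z}$ and on $\Gamma_{A,z}+\Phi_\rho$ differ by at most*
$$Cm^3e^{16q^2/m}|\rho|+Ce^{-cm}.$$

*Proof.* By conditioning on its internal randomness, we may assume that the exploration is deterministic. First run it on $\Gamma=\Gamma_{A,z}$.

**Step 1: One step of the exploration.** Identify $P\in\mathcal U_t$ with the vector $P(A)z$. Let $\mathcal D_t=\mathcal U_t\ominus\mathcal V_t$, a space of dimension $g$. Let $v\in\mathcal D_t$ be the normalized component of the chosen $P$.

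Condition on $z$ and on the restriction of $A$ to $\mathcal V_t$. By orthogonal invariance and induction on $t$, the compression of $A$ to $\mathcal V_t^\perp$ still has independent centered Gaussian entries with the original variances. Hence
$$Av=\Pi_{\mathcal V_t}Av+x+\nu e, \tag{5}$$
where $e\perp\mathcal U_t$ is a unit vector and, independently,
$$x\sim\mathcal N\big(0,(I+vv^\top)/m\big)\ \text{ on }\mathcal D_t,\qquad m\nu^2\sim\chi^2_{m-g-t}.$$
The first term of (5) is already known, by the symmetry of $A$. Since $\nu>0$ almost surely, the identification stays injective.

**Step 2: Growth of point evaluations.** Fix $\zeta\in[-1,1]$. Let $\kappa_t\in\mathcal U_t$ represent the functional $P\mapsto P_0(\zeta)$ on $\mathcal U_t$. We show that
$$\mathbb E\|\kappa_s\|^2\le2q\,e^{16q^2/m}. \tag{6}$$

Put $p_t=\Pi_{\mathcal D_t}\kappa_t$ and $r_t=\Pi_{\mathcal D_t}A\Pi_{\mathcal V_t}\kappa_t$, and define the energy
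$$H_t=\|p_t\|^2+\|r_t\|^2-\zeta\langle p_t,r_t\rangle\ \ge\ \tfrac12\big(\|p_t\|^2+\|r_t\|^2\big).$$
Write $p_v=\langle p_t,v\rangle$, $r_v=\langle r_t,v\rangle$ and $a=\zeta p_v-r_v$. A superscript $\perp$ removes the component along $v$.

The functional takes the value $\zeta p_v$ at $Av$ and the value $r_v$ at $\Pi_{\mathcal V_t}Av$. Applying it to (5) gives
$$\kappa_{t+1}=\kappa_t+\nu^{-1}(a-\langle p_t,x\rangle)\,e .$$
Since $A\mathcal V_t\subset\mathcal U_t$, it follows that
$$p_{t+1}=p_t^\perp+\nu^{-1}(a-\langle p_t,x\rangle)\,e,\qquad r_{t+1}=r_t^\perp+p_v(x^\perp+\nu e).$$
We have the identity $a^2+p_v^2-\zeta ap_v=p_v^2+r_v^2-\zeta p_vr_v$. Taking conditional expectations therefore yields
$$\mathbb E_tH_{t+1}-H_t=(\mathbb E\nu^{-2}-1)a^2+\mathbb E\nu^{-2}\,\mathbb E_t\langle p_t,x\rangle^2+p_v^2\big(\mathbb E_t\|x^\perp\|^2+\mathbb E\nu^2-1\big).$$

The last bracket equals $-(t+1)/m$. For the other terms,
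$$\mathbb E\nu^{-2}=\frac m{m-g-t-2}\le1+\frac{2q}m\le2,\qquad a^2\le4H_t,\qquad\mathbb E_t\langle p_t,x\rangle^2\le\frac{4H_t}m .$$
Thus $\mathbb E_tH_{t+1}\le(1+16q/m)H_t$. Initially, $H_0$ is a diagonal entry of an inverse Wishart matrix, so $\mathbb EH_0=1/(m-g-1)\le1$. Finally $\|\kappa_s\|^2\le\sum_{t\le s}\|p_t\|^2\le2\sum_{t\le s}H_t$, which proves (6).

Let $\epsilon$ be the integral of $\|\kappa_s\|^2$ over $\zeta$ against the total variation measure of $\rho$. Then
$$|\Phi_\rho(P,Q)|\le\epsilon\,\Gamma(P,P)^{1/2}\Gamma(Q,Q)^{1/2}\ \text{ on }\mathcal U_s,\qquad\mathbb E\epsilon\le2qe^{16q^2/m}|\rho|. \tag{7}$$

**Step 3: The density of the observations.** The initial observation is the Gram matrix $G$ of $z$. Its density is proportional to $(\det G)^{(m-g-1)/2}e^{-\operatorname{tr}G/2}$.

At step $t$, choose from the observed history a basis $w_1,\dots,w_g$ of a complement of $\mathcal V_t$ in $\mathcal U_t$. The new observation consists of the $g+1$ numbers $\Gamma(\lambda P,w_i)$ and $\Gamma(\lambda P,\lambda P)$.

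Let $\sigma$ be the distance from $P$ to $\mathcal V_t$, so that $\sigma\nu$ is the distance from $\lambda P$ to $\mathcal U_t$. Let $F$ be the Gram matrix of the $w_i$ modulo $\mathcal V_t$. The map from $(x,\nu^2)$ to the new observation has Jacobian $\sigma^{g+2}(\det F)^{1/2}$. By (5), the conditional density of the new observation is a constant times
$$\sigma^{-g-2}(\det F)^{-1/2}\,\nu^{m-g-t-2}\exp\Big\{-\frac m4\big(2\|x\|^2+2\nu^2-\langle x,v\rangle^2\big)\Big\}. \tag{8}$$
The successive vectors $v$ form an orthonormal basis $v_0,\dots,v_{s-1}$ of $\mathcal V_s$. The brackets in the exponent of (8) sum to
$$2\sum_t\|Av_t\|^2-\sum_{t,t'}\langle v_t,Av_{t'}\rangle^2=2\operatorname{tr}(G_0^{-1}G_2)-\operatorname{tr}\big((G_0^{-1}G_1)^2\big), \tag{9}$$
where $G_i$ is the matrix of $\Gamma(\lambda^i\,\cdot\,,\cdot)$ in any basis of $\mathcal V_s$. Denote the resulting joint density by $f(\Gamma)$.

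An exploration of $\Gamma_{A,z}+\Phi_\rho$ is also an exploration of $\Gamma_{A,z}$, with each observation translated by a known amount. At an observed value $\Gamma$ for which $\Gamma-\Phi_\rho$ is positive definite on $\mathcal U_s$, its density is therefore $f(\Gamma-\Phi_\rho)$. Here the polynomials $P$ and $w_i$ are the same as in $f(\Gamma)$, because they are functions of the observed values.

**Step 4: Comparison of the densities.** Outside an event of probability $Ce^{-cm}$, we have $\|A\|\le3$ and $\operatorname{tr}G\le2gm$. Suppose also that $\epsilon\le1/2$, and replace $\Gamma$ by $\Gamma-\Phi_\rho$. By (7):

- each squared distance changes by a factor in $[1-\epsilon,1+\epsilon]$;
- $\det F$ and $\det G$ change by factors in $[(1-\epsilon)^g,(1+\epsilon)^g]$;
- $\operatorname{tr}G$ changes by at most $2gm\epsilon$;
- in a $\Gamma$-orthonormal basis, $G_i$ changes by at most $3^i\epsilon$ in norm, so (9) changes by at most $Cs\epsilon$.

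Hence $f(\Gamma-\Phi_\rho)/f(\Gamma)\ge1-Cm^2\epsilon$. When $\epsilon>1/2$, this bound on the ratio of the two densities holds trivially. The total variation distance between the two laws is thus at most $Cm^2\mathbb E\epsilon+Ce^{-cm}$, and (7) completes the proof. ∎

## Appendix C: Proof of Theorem 5

Increasing $k$ enlarges both classes of tests, so we may assume that $k$ is large. In part (a), this changes only $c_\beta$. Steps 1 to 4 treat $k$-product tests, and Step 5 treats $k$-moment tests.

**Step 1: An interpolation formula with rapidly decaying weights.** Put
$$N=140k,\qquad i_0=\lceil\log_8\sqrt k\rceil,\qquad j_0=N4^{-i_0}.$$
Then $j_0^3\le N^3/k$, and $8^i<\sqrt k$ for $i<i_0$. The integers in $(j_0,N]$ split into the groups
$$\mathcal G_i=\{j:\ N4^{-i-1}<j\le N4^{-i}\},\qquad0\le i<i_0 .$$

For odd $a$, the function $F_a(u)=\sin(a\arcsin u)/(au)$ is an even polynomial of degree $a-1$ with real zeros. It satisfies $F_a(0)=1$, and $|F_a(u)|\le\min\{1,1/(a|u|)\}$ on $[-1,1]$. Define
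$$w(x)=F_{2k+1}(x/N)^2\prod_{i<i_0}F_{4^{i+2}+1}(x/N)^{\lceil k8^{-i}\rceil}.$$
Then $\deg w\le68k$ and $|w|\le1$ on $[-N,N]$. Moreover,
$$|w(j)|\le Cj^{-2}\quad(1\le j\le N),\qquad|w(j)|\le e^{-k8^{-i}}\quad(j\in\mathcal G_i). \tag{10}$$

Fix $h>0$ and let $\lambda_j=h^2j^2$. For a polynomial $r$ of degree at most $2k+1$, apply Lagrange interpolation at $-N,\dots,N$ to the even polynomial $r(h^2x^2)w(x)$. With $\zeta=h^2x^2$, this gives
$$r(\zeta)=\sum_{j=0}^Nc_j(\zeta)\,r(\lambda_j), \tag{11}$$
where, for $j\ge1$,
$$c_j(\zeta)=\frac{\prod_{l=1}^N(1-x^2/l^2)}{w(x)}\cdot\frac{(-1)^jN!^2}{(N+j)!\,(N-j)!}\cdot\frac{2\zeta\,w(j)}{\zeta-\lambda_j}.$$
The middle factor has modulus at most one. If $\zeta=1$ and $h\ge2$, then $x\le1/2$, and Bernstein's inequality gives $w(x)\ge1/2$. If $\zeta=-1$, then $x$ is imaginary, so $w(x)\ge1$ and the product is at most $e^{\pi/h}$. Therefore, for $j\ge1$,
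$$|c_j(1)|\le\frac{6|w(j)|}{\lambda_j}\quad(h\ge2),\qquad|c_j(-1)|\le\frac{2e^{\pi/h}|w(j)|}{1+\lambda_j}. \tag{12}$$

**Step 2: A random covariance and a change of measure.** Add an index $*$, with $\lambda_*=1$. Suppose that real numbers $\eta_*,\eta_0,\dots,\eta_N$ satisfy
$$\eta_*r(1)+\sum_{j=0}^N\eta_jr(\lambda_j)=0\quad(\deg r\le2k),\qquad|\eta_j|\le k^4\lambda_j|w(j)|\quad(1\le j\le N). \tag{13}$$
Let $\mathcal I=\{*\}\cup\{j:0\le j\le j_0\}$. Given positive integers $n_j$ for $j\in\mathcal I$, define
$$K_0=\bigoplus_{j\in\mathcal I}\lambda_jI_{n_j+k}\ \oplus\ K_G,\qquad K_G=\bigoplus_{i<i_0}X_i^2A_i^2,\qquad X_i=hN4^{-i}.$$
The $A_i$ are independent GOE matrices of orders $m_i=512k8^i$. Since $\mathbb E\operatorname{tr}A_i^2=m_i+1$ and $j_0^3\le N^3/k$,
$$(2k+1)\sum_{1\le j\le j_0}\lambda_j+\mathbb E\operatorname{tr}K_G\le Ch^2k^3. \tag{14}$$

We bound the average power $\bar\pi$ over $K=OK_0O^\top$, with $O$ Haar. Let $\varphi(\Gamma)$ be the alarm probability of the exploration in Lemma 7, where $\Gamma=\Gamma_{K_0,(y,z_1,\dots,z_k)}$. From now on $\mathbb P_0$ and $\mathbb P_1$ include the randomness of $K_0$ and of $z_1,\dots,z_k$. Thus $\mathbb E_0\varphi(\Gamma)\le e^{-L}$ and $\bar\pi=\mathbb E_1\varphi(\Gamma)$.

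Let $\eta=\sum_{j\in\mathcal I}\eta_j\delta_{\lambda_j}$. We first show that
$$|\mathbb E_1\varphi(\Gamma)-\mathbb E_1\varphi(\Gamma+\Phi_\eta)|\le Ce^{-c\sqrt k}. \tag{15}$$
Put $\eta^{(i)}=\sum_{j\in\mathcal G_i}\eta_j\delta_{\lambda_j}$. By (13), $\Phi_\eta=-\sum_i\Phi_{\eta^{(i)}}$ on the explored space. We subtract these terms from $\Gamma$ one at a time. For the $i$th term, condition on all blocks other than that of $A_i$. Their contribution to the form is then fixed.

In the block of $A_i$, write $y=X_iA_i\xi'+\xi$, with $\xi'$ and $\xi$ independent standard normal vectors. To $P\in\mathbb R[\lambda]^{k+1}$ associate
$$\widetilde P(a)=\big(X_ia\,P_0(X_i^2a^2),\ P_0(X_i^2a^2),\ P_1(X_i^2a^2),\dots,P_k(X_i^2a^2)\big).$$
This turns our exploration into an exploration of $\Gamma_{A_i,(\xi',\xi,z_1,\dots,z_k)}$, with $g=k+2$ and $s=2k+1$. One step produces $y$, and each original step costs two. The form $-\Phi_{\eta^{(i)}}$ becomes $\Phi_\rho$, where
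$$\rho=-\sum_{j\in\mathcal G_i}\frac{\eta_j}{\lambda_j}\,\delta_{\sqrt{\lambda_j}/X_i}.$$
This measure is supported in $[0,1]$, and $|\rho|\le Nk^4e^{-k8^{-i}}$ by (10) and (13).

Apply Lemma 8 with $q=4k$, for which $16q^2/m_i=k8^{-i}/2$. The alarm probability changes by at most $Ck^{10}e^{-\sqrt k/2}+Ce^{-ck}$. Summing over $i$ proves (15).

Next we realize $\Gamma+\Phi_\eta$ by moving $y$. In the block $j\in\mathcal I$, let $y_j^\perp$ be the component of $y$ orthogonal to the components of $z_1,\dots,z_k$. It lies in a space of dimension $n_j$. Under $\mathbb P_1$,
$$\|y_j^\perp\|^2=(1+\lambda_j)U_j,\qquad U_j\sim\chi^2_{n_j}.$$
Put $t_j=\eta_j/\|y_j^\perp\|^2$. When all $t_j>-1$, multiply each $y_j^\perp$ by $\sqrt{1+t_j}$. This map is injective, has Jacobian $\prod_j(1+t_j)^{n_j/2-1}$, and changes $\Gamma$ into $\Gamma+\Phi_\eta$. Define
$$\Xi=\ell_{K_0}(y)+\sum_{j\in\mathcal I}\Xi_j,\qquad\Xi_j=\frac{\eta_j}2-\Big(\frac{n_j}2-1\Big)\log(1+t_j),$$
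with $\Xi=\infty$ where the map is undefined. A change of variables gives
$$e^{-L}\ge\mathbb E_0\varphi(\Gamma)\ge\mathbb E_1\big[\varphi(\Gamma+\Phi_\eta)e^{-\Xi}\big].$$
Combining this with (15), we obtain, for every $L'$,
$$\bar\pi\le\mathbb P_1(\Xi>L')+e^{L'-L}+Ce^{-c\sqrt k}. \tag{16}$$

The block $j=0$ does not contribute to $\ell_{K_0}$, and $\Xi_0\to0$ in probability as $n_0\to\infty$. We always choose $n_0$ last, so large that $\mathbb P_1(|\Xi_0|\le1)\ge1-1/k$.

**Step 3: Part (a).** Let $h\ge2$ and $M=\lceil h^4k^3\rceil$. Take $\eta_*=-M$ and $\eta_j=Mc_j(1)$ for $0\le j\le N$, and set
$$n_*=M,\qquad n_j=k+\Big\lceil\frac{4|\eta_j|}{1+\lambda_j}\Big\rceil\quad(1\le j\le j_0).$$
By (10)–(12), condition (13) holds for large $k$, and $\sum_{j\ge1}|\eta_j|\le Ch^2k^3$. We bound the remaining parts of $\Xi$, uniformly in $h$.

1. The blocks other than $*$ have expected trace at most $Ch^2k^3$, by (14). Their contribution to $\ell_{K_0}$ is at most its nonnegative quadratic part, whose mean is half this expected trace.
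2. With probability at least $1-Ne^{-ck}$, we have $U_j\ge n_j/2$ for all $1\le j\le j_0$. Then $|t_j|\le1/2$ and $\Xi_j\le3|\eta_j|$.
3. The contribution of the block $*$ to $\ell_{K_0}$, plus $\Xi_*$, equals
$$\frac{U_*-M+\chi^2_k}2-\frac{M+k}2\log2-\Big(\frac M2-1\Big)\log\Big(1-\frac M{2U_*}\Big).$$
Since $U_*=M+O_P(\sqrt M)$, the terms of order $M$ cancel. What remains is $O_P(\sqrt M+k)=O_P(h^2k^3)$.

Hence there is $C_\beta$ such that $\mathbb P_1(\Xi>C_\beta h^2k^3)\le\beta/3$ for all $h\ge2$ and all $k\ge k_0(\beta)$.

Suppose that $L\ge8C_\beta k^3$. Take $h^2=L/(2C_\beta k^3)$ and $L'=L/2$. For large $L$, (16) gives $\bar\pi\le\beta$, so some $K$ in the ensemble has power at most $\beta$. Every $K$ in the ensemble satisfies
$$D(K)\ge\tfrac12M(1-\log2)\ge c_\beta(L+L^2/k^3).$$

Suppose instead that $L<8C_\beta k^3$, so that $L^2/k^3\le8C_\beta L$. Take any $K$ with $D(K)=\beta L/2$. By the data processing inequality, the power $\pi$ of any test of level $e^{-L}$ satisfies $\pi L\le D(K)+\log2$. Thus $\pi\le\beta$ for large $L$.

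**Step 4: Part (b).** We may take $k=\lceil RL^{1/3}\rceil$. Let $h=cR^{-3/2}$, with $c$ so small that the left side of (14) is at most $L/2$. Put $a_j=(1+\lambda_j)c_j(-1)$. By (10) and (12), we can choose $S=Ce^{\pi/h}\ge1$ with $\sum_{j\ge1}|a_j|\le S$. Set $\delta=1/(4S^2)$, take $\eta_*=0$ and $\eta_j=\delta La_j$ for $0\le j\le N$, and set
$$n_j=k+\Big\lceil\frac{L|a_j|}{S(1+\lambda_j)}\Big\rceil\quad(1\le j\le j_0).$$
Applying (11) at $\zeta=-1$ to $(1+\lambda)r(\lambda)$ gives the first condition in (13). The second holds for large $L$, by (12).

The blocks other than $*$ have expected trace at most $3L/2$, so they contribute at most $3L/4$ to $\mathbb E_1\ell_{K_0}$. We can therefore choose $n_*$ so that $\mathbb E_1\ell_{K_0}=(1+\delta/8)L+O(1)$.

The quadratic part of $\ell_{K_0}$ has variance
$$\tfrac12\mathbb E\operatorname{tr}K_0^2+\tfrac14\operatorname{Var}\operatorname{tr}K_0=O(k^5)=o(L^2).$$
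The random part of the log-determinant is $\log\det(I+K_G)\ge0$. By Jensen's inequality its mean is $O(k^{3/2}\log k)=o(L)$. Hence
$$\ell_{K_0}=(1+\delta/8)L+o_P(L). \tag{17}$$

Since $n_j\ge k$, we have $\max_{1\le j\le j_0}|U_j/n_j-1|\to0$ in probability. So $|t_j|\le(1+o_P(1))\delta S$, where $\delta S\le1/4$. The inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, gives
$$\Xi_j\le\frac{\eta_j\lambda_j}{2(1+\lambda_j)}+|\eta_j|\big(\delta S+o_P(1)\big),$$
uniformly in $1\le j\le j_0$.

By (11), $\sum_jc_j(-1)\lambda_j=-1$. The terms with $j>j_0$ contribute $o(1)$ to this sum, by (10) and (12). Therefore
$$\sum_{j\in\mathcal I}\Xi_j\le-\tfrac12\delta L+\delta^2S^2L+o_P(L)=-\tfrac14\delta L+o_P(L).$$
With (17), this gives $\Xi\le(1-\delta/8)L+o_P(L)$. Taking $L'=(1-\delta/16)L$ in (16) shows that $\bar\pi\to0$.

On the other hand, the test $\ell_K\ge(1+\delta/16)L$ has level $e^{-(1+\delta/16)L}$, and its average power tends to one by (17). So the average over $K$ of
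$$\text{power}(K)+1-\pi^*\big(K,(1+\delta/16)L\big)$$
tends to zero, and some $K$ makes this nonnegative quantity $o(1)$. Finally, $\delta/16\ge\exp(-CR^{3/2})$.

**Step 5: Moment tests.** Replace $K_G$ by the deterministic matrix $\bigoplus_{j_0<j\le N}\lambda_jI_2$, and take $K=K_0$. The covariance is now fixed, so the test may depend on it in any way. The bound (14) and the estimates leading to (17) remain valid.

Extend the map of Step 2 by adding $\eta_j$ to the squared norm of $y$ in each new block. In dimension two this radial map has Jacobian one. Since $\mathbb P(\chi^2_2\le t)\le t$, the extension is undefined with probability at most
$$\sum_{j>j_0}|\eta_j|/\lambda_j\le Ce^{-c\sqrt k}.$$
It adds $\frac12\sum_{j>j_0}\eta_j=o(h^2)$ to $\Xi$.

By (13), the extended map leaves $y^\top K^iy$ unchanged for $0\le i\le2k$, so it preserves the alarm probability of the test. The same change of variables gives (16), and Steps 3 and 4 apply as written. ∎
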